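# COMBINING FORECASTS WHEN THE ERROR DISTRIBUTION IS KNOWN: THE EXACT PRICE

Claude

*Autonomous unpublished manuscript*

We ask how much can be gained, when combining forecasts, from knowing the distribution of the errors. For every symmetric error density and every $M\ge2$, we show that $n$ times the minimax excess risk over the best of $M$ candidates increases to exactly $2B\log M$. Here $B$ is the smallest worst-case second moment of a location estimator that is unbiased over the range of possible forecast biases. When $B$ is finite, an explicit reweighting rule meets this bound at every horizon.

For normal, logistic, and Student errors with finite variance, the constant is the same as if only the variance were known. For double-exponential and uniform errors it is smaller, and we give it in closed form. For Cauchy errors the usual rate $(\log M)/n$ is unattainable, and the price is asymptotic to $(8/\pi^2)\,n^{-1}\log M\,\log\log(n/\log M)$. With two degrees of freedom a triple logarithm appears. The same quantities give the exact asymptotic price of competing with all convex combinations of the candidates.

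## 1. INTRODUCTION

Yang (2004) gives two ways of weighting candidate forecasts. His AFTER algorithm uses the likelihood of past errors under a specified density $h$, and its risk is bounded by a multiple of the best candidate's risk plus a penalty. His second method does not use $h$. It removes the multiplicative factor but requires exponential moments. On the evidence of simulations, he favors the first method when the error distribution can be trusted.

This raises a question. If the goal is to match the best candidate with leading constant one, what is knowledge of $h$ worth? Estimation theory suggests that the error variance in the penalty should give way to the inverse Fisher information. We show that this is not what happens, and we determine the correct quantity.

### 1.1. Setup of the Problem

Let $\mathcal F_i$ contain the past observations and all outside information available just before $Y_i$ occurs, and write $E_i$ for expectation given $\mathcal F_i$. Assume that

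$$Y_i=m_i+s_i\varepsilon_i,\qquad i\ge1,$$

where $m_i$ and $s_i>0$ are $\mathcal F_i$-measurable. The error $\varepsilon_i$ is independent of $\mathcal F_i$ and has a known density $h$, symmetric about zero. If $h$ has variance one, then $m_i$ and $s_i^2$ are the conditional mean and variance. In general we require no moments or smoothness of $h$.

Finitely or countably many candidate procedures $\delta_j$ issue $\mathcal F_i$-measurable forecasts $\hat y_{j,i}$. A combined procedure $\delta$ issues $\hat y_i$ using the past values of $Y$ and the past and current candidate forecasts and scales. It may randomize, but it does not see the outside information. Its risk is

$$R(\delta;n)=\frac1n\sum_{i=1}^nE\,\frac{(m_i-\hat y_i)^2}{s_i^2}.$$

The only restriction on the candidates is the one Yang imposes.

**Condition 0.** For a given $\tau>0$, almost surely $\sup_j|\hat y_{j,i}-m_i|\le\sqrt\tau\,s_i$ for all $i$.

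We put $A=\sqrt\tau$. A *scenario* is a data process together with candidates satisfying Condition 0.

### 1.2. Some Earlier Results

For bounded outcomes observed without noise, the best coefficient of $\log M$ is known from Vovk (1990, 1998) and Haussler, Kivinen, and Warmuth (1998). It is $2\tau$ for outcomes in an interval of length $2A$.

For normal errors, Yang (2004, Theorem 1) obtains the leading constant $2+9\tau/2$. Wei and Yang (2012) and Cheng, Wang, and Yang (2015) develop versions of AFTER for heavier tails. Juditsky, Rigollet, and Tsybakov (2008) obtain leading constant one for independent observations, and in Gaussian regression their coefficient of $(\log M)/n$ is $2(1+\tau)$ in our notation. Moulin, Esposito, and van der Hoeven (2025) obtain the order $(\log M)/n$ under a second moment condition. These upper bounds do not say whether a particular $h$ permits anything better.

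Unbiased estimates of unobserved losses are used in sequential prediction by Weissman and Merhav (2001) and Cesa-Bianchi, Shalev-Shwartz, and Shamir (2011). For classification with noisy labels and a correct candidate, Wu, Grama, and Szpankowski (2023) characterize the minimax risk up to a logarithmic factor. To our knowledge, the exact dependence of the square loss price on the error density has not been determined, nor has its order for Cauchy errors.

### 1.3. The Price of Combining and Unbiased Scores

Following Yang, we define the price of *combining for adaptation* as

$$P_n(M)=\inf_\delta\,\sup\Big\{R(\delta;n)-\min_{1\le j\le M}R(\delta_j;n)\Big\},$$

where the supremum is over scenarios with $M\ge2$ candidates.

Let $\varepsilon$ have density $h$. For a Borel function $\varphi$, which we call a *score*, and for $a>0$, define

$$S_a(\varphi)=\sup_{|m|\le a}E\varphi^2(m+\varepsilon),\qquad \beta_a(\varphi)=\sup_{|m|\le a}|E\varphi(m+\varepsilon)-m|.$$

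Only scores with $S_a(\varphi)<\infty$ are considered.

**DEFINITION 1.** $B=B(h,\tau)=\inf\{S_A(\varphi):\beta_A(\varphi)=0\}$, *with* $\inf\emptyset=\infty$.

This is a worst-case version of the minimum variance problem of Barankin (1949). Clearly $B\ge\tau$.

Section 2 determines the price of combining for adaptation, and Section 3 treats combining for improvement. Section 4 concludes. All proofs are in the Appendix.

## 2. COMBINING FORECASTS FOR ADAPTATION

### 2.1. Combining with a Score

Choose positive prior weights $\pi_j$ summing to one and a score $\varphi$. Write $S=S_A(\varphi)$ and $\beta=\beta_A(\varphi)$. Choose $T>S$; if $\beta=0$, then $T=S$ is also allowed. Put $\gamma=S/(3T^2)$ and $W_{j,1}=\pi_j$.

At time $i$, let $\hat y_i^*$ be the smallest solution $y\in[\inf_j\hat y_{j,i},\sup_j\hat y_{j,i}]$ of

$$\sum_jW_{j,i}\exp\Big(-\gamma\frac{(\hat y_{j,i}-y)^2}{s_i^2}\Big)(\hat y_{j,i}-y)=0.\tag{1}$$

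Thus $\hat y_i^*$ is a convex combination of the candidate forecasts. Once $Y_i$ is seen, set

$$d_{j,i}=\frac{\hat y_{j,i}-\hat y_i^*}{s_i},\qquad x_{j,i}=\frac{d_{j,i}}{T}\,\varphi\Big(\frac{Y_i-\hat y_i^*}{s_i}\Big),$$

$$W_{j,i+1}=W_{j,i}\exp\big(x_{j,i}-x_{j,i}^2/6-\gamma d_{j,i}^2\big).\tag{2}$$

Call this procedure $\delta^*$.

**THEOREM 1.** *Under Condition 0, for every $n$,*

$$R(\delta^*;n)\le\inf_j\Big\{R(\delta_j;n)+\frac{2T\log(1/\pi_j)}{n}\Big\}+\frac{T}{T-S}\,\beta^2,$$

*where the last term is zero if $\beta=0$.*

**Remarks.**

1. Quadratic corrections to exponential weights appear in Cesa-Bianchi, Mansour, and Stoltz (2007) and Wintenberger (2017). The coefficient $1/6$ comes from an inequality of Delyon (2009). Choosing the forecast to make the total weight a supermartingale is the idea of defensive forecasting (Vovk, 2007).
2. With $\varphi(y)=y$ and $S=T=1+\tau$, the proof uses only $E_i\varepsilon_i=0$ and $E_i\varepsilon_i^2\le1$. The penalty $2(1+\tau)\log(1/\pi_j)/n$ is therefore available without knowing the shape of the errors, even if that shape changes over time.

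### 2.2. The Exact Price

The next result shows that no combining method, whether or not it is based on a score, improves on Theorem 1 at all horizons.

**THEOREM 2.** *Let $h$ be any symmetric density.*

1. *For every $M\ge2$, the sequence $nP_n(M)$ is nondecreasing and*
$$\lim_{n\to\infty}nP_n(M)=2B(h,\tau)\log M.$$
2. *Suppose that $B<\infty$, and let $r_j$ be real numbers indexed by the candidates. There is a combined procedure satisfying*
$$R(\delta;n)\le R(\delta_j;n)+r_j/n$$
*for all $j$, all $n$, and all scenarios if and only if*
$$\sum_j\exp\{-r_j/(2B)\}\le1.$$

Thus the penalties $2B\log(1/\pi_j)$ are exactly the attainable ones that cannot be improved. The constant is exact even for two candidates.

The lower bound uses only $s_i=1$, constant candidate forecasts, and independent, identically distributed $m_i$. The variation in $m_i$ represents outside information that every candidate has missed. It changes the apparent error distribution, and the combiner must guard against such changes.

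### 2.3. When Does Knowing the Error Density Help?

If $h$ has variance one, then $B\le1+\tau$. By Remark 2, the difference $1+\tau-B$ measures the value of knowing $h$.

**THEOREM 3.** *Let $h$ be scaled to have variance one.*

1. *If $h$ is normal, logistic, or Student with more than two degrees of freedom, then $B=1+\tau$ for every $\tau>0$. The same holds if $h$ is the convolution of a double-exponential density with a normal density of any positive variance.*
2. *If $h$ is double-exponential, then*
$$B=\tau+\frac{3-e^{-2\sqrt{2\tau}}}{4}.$$
*An optimal score equals $y$ for $|y|\le A$ and $(A+2^{-1/2})\operatorname{sign}(y)$ otherwise.*
3. *If $h$ is uniform and $\tau\le3$, then $B=\sqrt{3\tau}$.*

For small $\tau$, knowing that the errors are double-exponential roughly halves the price. An arbitrarily small normal component removes the whole gain in the long run. The reason is that, for the densities in part 1, unbiasedness on any interval forces $\varphi(y)=y$.

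Fisher information reappears once the leading constant may exceed one.

**PROPOSITION 1.** *Let $h$ be absolutely continuous with $I=\int (h')^2/h<\infty$. For each $\eta>0$ there is $\tau_0>0$ such that, for $\tau\le\tau_0$, a suitable choice of $\varphi$ and $T$ gives*

$$R(\delta^*;n)\le(1+\eta)\inf_j\Big\{R(\delta_j;n)+\frac{2\log(1/\pi_j)}{nI}\Big\}\quad\text{for all }n.$$

For example, standardized Student errors with three degrees of freedom have $I=2$. When $\tau$ is small, a leading constant slightly above one permits a penalty near $(\log M)/n$, whereas leading constant one requires more than $2(\log M)/n$. For the densities in part 1 of Theorem 3, a multiplicative factor is thus unavoidable in any bound that uses $h$ to lower the penalty at all horizons.

### 2.4. Combining under Errors with Infinite Variance

If $B=\infty$, Theorem 2 rules out the rate $1/n$. One must then use slightly biased scores and balance the two terms of Theorem 1. We carry this out exactly for the remaining Student densities. Write $\sim$ when a ratio tends to one, and put

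$$G(L)=\int_{-L}^Ly^2h(y)\,dy.$$

**THEOREM 4.** *Let $h$ be the standard Student density with $\nu\in(0,2]$ degrees of freedom, and define*

$$B_x=G\Big(\frac{2\sqrt\nu}{\pi}\log\log x\Big).$$

*For every fixed $\tau>0$, as $n/\log M\to\infty$ with $M\ge2$,*

$$P_n(M)\sim\frac{2\log M}{n}\,B_{n/\log M}.$$

*In particular,*

$$P_n(M)\sim\begin{cases}\dfrac{8}{\pi^2}\,\dfrac{\log M}{n}\,\log\log\dfrac{n}{\log M},&\nu=1,\\[2ex] 4\,\dfrac{\log M}{n}\,\log\log\log\dfrac{n}{\log M},&\nu=2.\end{cases}$$

**Remarks.**

1. The price is within an iterated logarithm of the normal one, even for $\nu\le1$, when the errors have no mean. To first order it does not depend on $\tau$.
2. The iterated logarithm comes from analytic continuation. The function $E\varphi(m+\varepsilon)$ is analytic in the strip $|\operatorname{Im}m|<\sqrt\nu$. If it is within a negative power of $n$ of $m$ on $[-A,A]$, it stays close to $m$ out to about $(2\sqrt\nu/\pi)\log\log n$. The score must pay for the error variance up to that point. The proof constructs a score that pays asymptotically nothing more.

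## 3. COMBINING FORECASTS FOR IMPROVEMENT

For $\theta_j\ge0$ with $\sum_{j=1}^M\theta_j=1$, let $\delta^\theta$ issue $\sum_j\theta_j\hat y_{j,i}$. Define $P_n^{\rm conv}(M)$ in the same way as $P_n(M)$, with $\inf_\theta R(\delta^\theta;n)$ as the benchmark.

**THEOREM 5.** *Fix $M\ge2$ and $\tau>0$. If $B<\infty$, then*

$$P_n^{\rm conv}(M)\sim\frac{(M-1)B\log n}{n}.$$

*For the densities of Theorem 4 the same holds with $B_n$ in place of $B$.*

In both cases the ratio of the price of improvement to the price of adaptation is asymptotic to $(M-1)\log n/(2\log M)$, regardless of $h$ and $\tau$.

The upper and lower bounds in Yang (2004, Theorems 6 and 7) differ by a logarithm when there are few candidates. His linear target class contains the convex one, so Theorem 5 shows that for fixed $M$ the price itself carries this logarithm.

## 4. CONCLUDING REMARKS

With leading constant one, the long-run price of combining is set by a problem of unbiased estimation from a single observation. Knowing the error density lowers this price exactly when the identity is not an optimal solution of that problem. It does so for double-exponential and uniform errors, but not for normal, logistic, or finite-variance Student errors.

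Our results assume symmetric errors, known scales, and a known bound $\tau$. Theorem 3 concerns guarantees that hold at all horizons, and it does not exclude a useful gain at moderate $n$. The speed at which $nP_n(M)$ approaches a finite limit remains to be determined.

## APPENDIX: PROOFS OF THE RESULTS

For $a,N>0$, define

$$V(a,N)=\inf_\varphi\{S_a(\varphi)+N\beta_a(\varphi)\}.$$

This is finite and nondecreasing in both arguments. It is positive because $S_a(\varphi)\ge(a-\beta_a(\varphi))_+^2$. Lemmas 1–4, which concern $V$, follow the proofs of the theorems.

**Proof of Theorem 1.** Since $x-x^2/6\le3/2$, the weights have a finite sum at each time. The left side of (1) is continuous in $y$, nonnegative at the left endpoint, and nonpositive at the right endpoint. Hence $\hat y_i^*$ exists.

We use Delyon's inequality

$$e^{x-x^2/6}\le1+x+x^2/3,\qquad x\in\mathbb R.$$

It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/\{9(1+x+x^2/3)\}$.

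Put $\mu_i=(m_i-\hat y_i^*)/s_i$, so that $|\mu_i|\le A$ by Condition 0. Write $E_i\varphi(\mu_i+\varepsilon_i)=\mu_i+b_i$, where $|b_i|\le\beta$. Abbreviating $d=d_{j,i}$ and $x=x_{j,i}$, we have

$$E_ix=d(\mu_i+b_i)/T,\qquad E_ix^2\le Sd^2/T^2=3\gamma d^2.$$

Consequently

$$E_ie^{x-x^2/6-\gamma d^2}\le e^{-\gamma d^2}\Big(1+\gamma d^2+\frac{d(\mu_i+b_i)}T\Big)\le1+\frac{\mu_i+b_i}{T}\,de^{-\gamma d^2}.$$

Multiply by $W_{j,i}$ and sum over $j$. The last terms cancel by (1), so $E_i\sum_jW_{j,i+1}\le\sum_jW_{j,i}$. Jensen's inequality gives $E\log W_{j,n+1}\le0$, that is,

$$\sum_{i=1}^nE\big(x_{j,i}-x_{j,i}^2/6-\gamma d_{j,i}^2\big)\le\log(1/\pi_j).$$

On the other hand,

$$\begin{aligned}2T\,E_i(x-x^2/6-\gamma d^2)&\ge2d(\mu_i+b_i)-(S/T)d^2\\&=\mu_i^2-(\mu_i-d)^2+2db_i+(1-S/T)d^2\\&\ge\mu_i^2-(\mu_i-d)^2-\frac{T}{T-S}\,b_i^2.\end{aligned}$$

Because $\mu_i-d=(m_i-\hat y_{j,i})/s_i$, we obtain

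$$R(\delta^*;n)\le R(\delta_j;n)+\frac{2T\log(1/\pi_j)}n+\frac{T}{T-S}\,\frac1n\sum_{i=1}^nEb_i^2.\tag{A.1}$$

The theorem follows. ∎

**Proof of Theorem 2.** Appending a period in which every candidate equals $m_i$ cannot reduce the cumulative excess risk. Hence $nP_n(M)$ is nondecreasing.

If $B<\infty$, Lemma 3 supplies a score with $\beta=0$ and $S=B$. Theorem 1 with $T=B$ and uniform prior weights gives $nP_n(M)\le2B\log M$. With $\pi_j$ proportional to $e^{-r_j/(2B)}$, it gives sufficiency in part 2.

For the converses, apply Lemma 2 with $K=M$, $t_j=\eta j/M$, and constant candidates $\hat y_{j,i}=t_jD$. Each value of the random index $J$ defines a scenario. Taking $J$ uniform and letting $n\to\infty$ gives

$$\lim_nnP_n(M)\ge2(1-\eta)\,V\big(A/(1+\eta),N\big)\log M.$$

Let $N\to\infty$ and $\eta\to0$. Lemma 3 completes part 1.

Now suppose that the bounds in part 2 hold. Use the same construction for the first $M$ candidates, and let any others copy the first. For an arbitrary distribution $(\pi_j)$ of $J$, the same limits give

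$$\sum_{j\le M}\pi_jr_j\ge2B\sum_{j\le M}\pi_j\log(1/\pi_j).$$

Take $\pi_j=e^{-r_j/(2B)}/Z$, where $Z=\sum_{j\le M}e^{-r_j/(2B)}$. The inequality becomes $\log Z\le0$. Since $M$ is arbitrary, necessity follows. ∎

**Proof of Theorem 3.**

*Part 1.* If $\varphi$ is an unbiased score, then $\psi(y)=\varphi(y)-y$ belongs to $L^2(h)$ and

$$\int\psi(y)h(y-m)\,dy=0,\qquad|m|\le A.\tag{A.2}$$

We show by standard completeness arguments that $\psi=0$ almost everywhere, which gives $B=1+\tau$. We may rescale $h$ for this purpose.

For the normal density, $\int\psi(y)e^{-y^2/2}e^{my}\,dy$ is entire in $m$. By (A.2) it vanishes identically, and uniqueness of Fourier transforms gives $\psi=0$.

Let $h$ be the convolution of $e^{-|y|/b}/(2b)$ with a normal density $g$. Then $h-b^2h''=g$. Also $h(y-m)\le e^{|m|/b}h(y)$, and $g$, $|h'|$, and $|h''|$ are bounded by multiples of $h$. We may therefore apply $1-b^2d^2/dm^2$ under the integral in (A.2). This reduces the claim to the normal case.

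For the logistic density, put $t=e^y$ and $z=e^m$. Then (A.2) says that $\int_0^\infty\psi(\log t)(t+z)^{-2}dt$ vanishes on an interval. This integral converges absolutely and is analytic for $\operatorname{Re}z>0$, so it vanishes for all $z>0$. Write $(t+z)^{-2}=\int_0^\infty re^{-r(t+z)}dr$ and apply uniqueness of Laplace transforms twice to get $\psi=0$.

For the Student density, rescale to $h(y)=c_\nu(1+y^2)^{-(\nu+1)/2}$. We record two facts valid for all $\nu>0$. If $x=\operatorname{Re}z$ and $|\operatorname{Im}z|\le b<1$, then

$$\operatorname{Re}\{1+(y-z)^2\}\ge(1-b^2)\{1+(y-x)^2\}\ge\frac{(1-b^2)(1+y^2)}{2(1+x^2)}.$$

Hence

$$|h(y-z)|\le C_b(1+x^2)^{(\nu+1)/2}h(y).\tag{A.3}$$

Second, with $K_\alpha$ the modified Bessel function, the Fourier transform of $h$ is

$$\hat h(t)=C_\nu|t|^{\nu/2}K_{\nu/2}(|t|).\tag{A.4}$$

It is positive, and smooth away from zero.

By (A.3), the integral in (A.2) is analytic in a strip and so vanishes for all real $m$. Let $g$ have a smooth Fourier transform with compact support in $\mathbb R\setminus\{0\}$. Then $g=k*h$ for a Schwartz function $k$. Fubini's theorem, justified by (A.3), gives $\int\psi g=0$. Thus the tempered distribution $\psi$ has Fourier transform supported at zero, and $\psi$ is a polynomial. Convolution with $h$ preserves the leading coefficient of a polynomial in $L^1(h)$, so $\psi=0$.

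*Part 2.* Here $h(y)=e^{-|y|/b}/(2b)$ with $b=2^{-1/2}$. For any score, $u=\varphi*h$ satisfies $u-b^2u''=\varphi$ as distributions. Unbiasedness therefore forces $\varphi(y)=y$ almost everywhere on $(-A,A)$.

For $|m|\le A$, conditionally on $m+\varepsilon>A$, the excess over $A$ is exponential with mean $b$, whatever the value of $m$. The lower tail is similar. Replacing $\varphi$ on each tail by its conditional mean preserves unbiasedness and does not increase any second moment. The tail probabilities $e^{(\pm m-A)/b}/2$ are linearly independent functions of $m$, so unbiasedness determines the two constants uniquely. Applying the replacement to the identity shows that they are $\pm(A+b)$.

The resulting score has second moment

$$m^2+2b^2-b^2e^{-A/b}\cosh(m/b).$$

This increases on $[0,A]$, since $b\sinh(m/b)\le me^{A/b}$ there. Its value at $m=A$ is the stated $B$.

*Part 3.* Let $w=\sqrt3\ge A$. The score $w\operatorname{sign}(y)1\{|y|>w-A\}$ takes the values $\pm w$ with probabilities $(A\pm m)/(2w)$. It is unbiased and has second moment $wA$. Conversely, for any unbiased score, the Cauchy–Schwarz inequality gives

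$$2A=\frac1{2w}\Big(\int_{w-A}^{w+A}\varphi-\int_{-w-A}^{-w+A}\varphi\Big)\le2\sqrt{S_A(\varphi)A/w}.$$

Hence $S_A(\varphi)\ge wA$. ∎

**Proof of Proposition 1.** Let $\ell=-h'/h$, and let $\ell_K$ be $\ell$ clipped to $[-K,K]$. Put $\varphi=\ell_K/\int\ell_K\ell h$. This score is bounded and odd. Since $h'\in L^1$, the function $E\varphi(m+\varepsilon)$ is continuously differentiable, with value zero and derivative one at $m=0$. Also $E\varphi^2(m+\varepsilon)$ is continuous in $m$, and its value at zero tends to $1/I$ as $K\to\infty$.

Given $\xi>0$, we can therefore choose $K$ and then $\tau_0$ so that, for $\tau\le\tau_0$,

$$S\le(1+\xi)/I,\qquad|E\varphi(m+\varepsilon)-m|\le\xi|m|\quad(|m|\le A).$$

Take $T=(1+\xi)S$. Then $b_i^2\le\xi^2\mu_i^2$ in (A.1), which yields

$$\{1-\xi(1+\xi)\}R(\delta^*;n)\le R(\delta_j;n)+\frac{2(1+\xi)^2\log(1/\pi_j)}{nI}.$$

It remains to take $\xi$ small enough. ∎

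**Proof of Theorem 4.** The function $G$ is increasing and unbounded, and $G(cL)/G(L)\to c^{2-\nu}$ for each $c>0$. Hence $B_x\sim B_{x'}$ whenever $\log\log x\sim\log\log x'$.

For the upper bound, put $N=n/\log M$. Lemma 4 gives a score with $S+N\beta\le(1+o(1))B_N$. Then $n\beta^2=O(B_N^2N^{-1}\log M)=o(\log M)$. Apply Theorem 1 with uniform prior weights and $T=(1+\eta)S$, and let $\eta\to0$.

For the lower bound, it suffices to consider sequences along which $M$ is constant or tends to infinity. If $M$ is constant, apply Lemma 2 with $K=M$, $t_j=\eta j/M$, $J$ uniform, and $N=n^{1/4}$. The quantity $p$ in that lemma tends to zero, so Lemma 4 gives

$$nP_n(M)\ge2(1-\eta-o(1))B_n\log M.$$

If $M\to\infty$, form $k=\lfloor\log_2M\rfloor$ blocks of length $n'=\lfloor n/k\rfloor$. In each block use an independent copy of the construction with $K=2$ and $N=(n')^{1/4}$. The candidates are the $2^k$ ways of choosing one of the two constant forecasts in each block, repeated as needed. In leftover periods all candidates equal $m_i$.

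Data from earlier blocks act as independent randomization, so Lemma 2 applies in each block. Summing over blocks gives

$$nP_n(M)\ge2k(1-\eta-o(1))B_{n'}\log2.$$

Now $k\log2\sim\log M$ and $B_{n'}\sim B_{n/\log M}$. Let $\eta\to0$.

The two special cases follow from $G(L)\sim2L/\pi$ for $\nu=1$ and $G(L)\sim2\log L$ for $\nu=2$. ∎

**Proof of Theorem 5.** For the upper bound, let $K=\lceil\sqrt n\,\rceil$ and consider the weight vectors whose coordinates are multiples of $1/K$. There are at most $(K+1)^{M-1}$ of them, and their forecasts satisfy Condition 0.

Given $\theta$, let $\xi$ be uniform on $[0,1)$ and define a random grid vector $\tilde\theta$ by

$$\tilde\theta_1+\dots+\tilde\theta_j=\lfloor K(\theta_1+\dots+\theta_j)+\xi\rfloor/K.$$

It has mean $\theta$, and $\sum_j|\tilde\theta_j-\theta_j|\le M/K$. Averaging over $\xi$ shows that some grid vector has risk at most $R(\delta^\theta;n)+\tau M^2/K^2$. Thus

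$$P_n^{\rm conv}(M)\le P_n\big((K+1)^{M-1}\big)+\tau M^2/n.$$

Theorem 2 or Theorem 4 now gives the upper bound.

For the lower bound, fix $0<\eta<1/2$ and form $M-1$ blocks of length $\lfloor n/(M-1)\rfloor$, treating leftover periods as before. In block $l$, use Lemma 2 with an independent uniform index $J_l$ and

$$N=n^{\eta/2},\qquad K=\lfloor n^{1/2-\eta}\rfloor,\qquad t_j=\frac{\eta j}{K(M-1)}.$$

In that block, candidate $l$ forecasts $\eta D$ and all others forecast zero. The weights $\theta_l=t_{J_l}/\eta$ for $l<M$, with the remainder on candidate $M$, are convex weights. They produce the forecast $t_{J_l}D$ in every block $l$.

Since $p=O(n^{-\eta}\log n)$, summing over blocks gives

$$nP_n^{\rm conv}(M)\ge(M-1)(1-\eta)(1-2\eta-o(1))\,V\big(A/(1+\eta),n^{\eta/2}\big)\log n.$$

Let $n\to\infty$ and then $\eta\to0$, using Lemma 3 or Lemma 4. ∎

The first lemma is a bias–variance duality of the kind developed by Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019). We need a form that loses no constant.

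**LEMMA 1.** *Let $V=V(a,N)$. On $[-a,a]$ there are a symmetric probability measure $Q$ and an odd signed measure $\lambda$ of total variation $\|\lambda\|\le1$ such that*

$$D=\int m\,d\lambda(m),\qquad\Lambda=\int\frac{(\lambda*h)^2}{Q*h}$$

*satisfy $D\ge V/N$ and $D^2\ge V\Lambda$. Here $0/0=0$.*

**Proof.** For bounded Borel $\varphi$, a probability measure $Q$, and a signed measure $\lambda$ with $\|\lambda\|\le1$, put

$$\mathcal L(\varphi;Q,\lambda)=\int E\varphi^2(m+\varepsilon)\,dQ(m)+N\int\{m-E\varphi(m+\varepsilon)\}\,d\lambda(m).$$

The pairs $(Q,\lambda)$ form a weak-star compact convex set. Both integrands are continuous in $m$, because translation is continuous in $L^1$. So $\mathcal L$ is continuous and affine in $(Q,\lambda)$, and it is convex in $\varphi$. Under these conditions the minimax theorem of Fan (1953) gives

$$\max_{Q,\lambda}\inf_\varphi\mathcal L=\inf_\varphi\max_{Q,\lambda}\mathcal L\ge V.$$

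Minimize pointwise over $|\varphi|\le K$ and let $K\to\infty$. Monotone convergence gives $\inf_\varphi\mathcal L=ND-N^2\Lambda/4$.

This infimum is concave in $(Q,\lambda)$. Since $h$ is symmetric, it is unchanged if we reflect both measures and change the sign of $\lambda$. Averaging therefore gives a maximizer with $Q$ symmetric and $\lambda$ odd. For this maximizer,

$$ND\ge V+N^2\Lambda/4\ge N\sqrt{V\Lambda},$$

which proves both claims. ∎

The next lemma compares cumulative prediction error with mutual information, in the spirit of Duncan (1970). Entropy is denoted by $H$.

**LEMMA 2.** *Let $0<\eta<1$, $a=A/(1+\eta)$, and $V=V(a,N)$. There are $D\in(0,a]$ and distributions $Q_t$ on $[-a,a]$ with means $tD$, for $0\le t\le\eta$, having the following property.*

*Let $t_1,\dots,t_K\in[0,\eta]$ be at least $\rho>0$ apart, and let $J$ be a random index in $\{1,\dots,K\}$. Given $J$, let the $m_i$ be independent with distribution $Q_{t_J}$, and let $Y_i=m_i+\varepsilon_i$. If $\hat y_i$ depends only on $Y_1,\dots,Y_{i-1}$ and independent randomization, then*

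$$\sum_{i=1}^nE\{(m_i-\hat y_i)^2-(m_i-t_JD)^2\}\ge2(1-\eta)V\{H(J)-2\sqrt p-p\log K\},\tag{A.5}$$

*where $p=8N^2\log K/(nV\rho^2)$. In this model all candidate forecasts with values in $[0,\eta D]$ satisfy Condition 0.*

**Proof.** Take $Q$, $\lambda$, $D$, and $\Lambda$ from Lemma 1, and set

$$Q_t=(1-\eta)Q+\eta|\lambda|/\|\lambda\|+t\lambda.$$

This is a probability measure with mean $tD$, and $Q_t\ge(1-\eta)Q$. The claim about Condition 0 follows from $a+\eta D\le A$.

Put $q_t=Q_t*h$. Taylor's theorem gives $x\log(x/y)-x+y\le(x-y)^2/\{2\min(x,y)\}$. Hence

$$\int q_t\log\frac{q_t}{q_s}\le\frac{(t-s)^2\Lambda}{2(1-\eta)}\le\frac{(t-s)^2D^2}{2(1-\eta)V}.\tag{A.6}$$

Let $e_i=E\operatorname{Var}(t_J\mid Y_1,\dots,Y_i)$ and $Z=D^2\sum_{i=0}^{n-1}e_i$. Given $J$, the variable $m_i$ has mean $t_JD$ and is independent of $\hat y_i$. The left side of (A.5) therefore equals $\sum_iE(\hat y_i-t_JD)^2$, which is at least $Z$.

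Because $q_t$ is affine in $t$, the predictive density of $Y_i$ is $q_{\bar t}$, where $\bar t=E(t_J\mid Y_1,\dots,Y_{i-1})$. The chain rule for mutual information and (A.6) yield

$$H(J)-H(J\mid Y_1,\dots,Y_n)\le\frac{Z}{2(1-\eta)V}.\tag{A.7}$$

If $Z\ge2V\log K$, then (A.5) is immediate. Otherwise, since $e_i$ is nonincreasing and $D\ge V/N$,

$$e_n\le\frac{Z}{nD^2}\le\frac{2N^2\log K}{nV}.$$

Estimate $J$ by the index of the $t_j$ nearest the posterior mean. Its error probability is at most $4e_n/\rho^2\le p$. The binary entropy of $x$ is at most $2\sqrt x$, so Fano's inequality gives $H(J\mid Y_1,\dots,Y_n)\le2\sqrt p+p\log K$. Substituting in (A.7) proves (A.5). ∎

**LEMMA 3.** *As $a\uparrow A$ and $N\uparrow\infty$, $V(a,N)$ increases to $B$. If $B<\infty$, the infimum defining it is attained.*

**Proof.** The limit $V_\infty$ exists and is at most $B$, so we may assume that it is finite. Choose $a_k\uparrow A$ and scores with

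$$S_{a_k}(\varphi_k)+k\beta_{a_k}(\varphi_k)\le V_\infty+1/k.$$

Put $w_l=1_{[-a_l,a_l]}*h$. The sequence $(\varphi_k)_{k\ge l}$ is bounded in $L^2(w_l)$, so a diagonal subsequence converges weakly in each of these spaces. Since $w_l\le w_{l+1}$, the limits are consistent and define one Borel function $\varphi$.

Let $g$ be a bounded probability density supported in some $[-a_l,a_l]$. Then $g*h$ is at most a multiple of $w_l$, so the convergence is also weak in $L^2(g*h)$. It follows that

$$\int g(m)E\varphi^2(m+\varepsilon)\,dm\le V_\infty,\qquad\int g(m)\{E\varphi(m+\varepsilon)-m\}\,dm=0.$$

Thus $E\varphi^2(m+\varepsilon)\le V_\infty$ and $E\varphi(m+\varepsilon)=m$ for almost every $m\in[-A,A]$.

Clip $\varphi$ to $[-K,K]$. The moments of the clipped score are continuous in $m$, so letting $K\to\infty$ extends the second moment bound to all of $[-A,A]$. Clipping then changes the mean by at most $V_\infty/K$, uniformly on that interval. Hence $E\varphi(m+\varepsilon)$ is continuous and equals $m$ throughout $[-A,A]$. We conclude that $B\le S_A(\varphi)\le V_\infty$. ∎

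**LEMMA 4.** *For the Student density with $0<\nu\le2$ and each fixed $a>0$, $V(a,N)\sim B_N$ as $N\to\infty$.*

**Proof.** Rescaling changes $a$ and $N$ by constant factors and multiplies $V$ by the square of the scale. It therefore suffices to take $h(y)=c_\nu(1+y^2)^{-(\nu+1)/2}$ and prove that

$$V(a,N)\sim G(L_N),\qquad L_N=(2/\pi)\log\log N.$$

Positive constants $c$ and $C$ below do not depend on $N$.

*Upper bound.* We first choose the desired mean function and then deconvolve it. Fix $0<\kappa<\pi/2$ and $b>1$ with $\kappa b<\pi/2$. Define $L$ by $e^{\kappa L}=\cosh(\kappa a)\log N$, and put

$$\zeta(z)=\frac{e^{\kappa L}}{\cosh\kappa z},\qquad w(z)=1-e^{-\zeta(z)},\qquad u(z)=zw(z).$$

Then $|u(m)-m|\le a/N$ for $|m|\le a$.

Let $|\operatorname{Im}z|\le b$, $x=\operatorname{Re}z$, and $r=e^{\kappa(L-|x|)}$. Since

$$\cos(\kappa b)\cosh\kappa x\le\operatorname{Re}\cosh\kappa z\le|\cosh\kappa z|\le\cosh\kappa x,$$

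we have $cr\le\operatorname{Re}\zeta\le|\zeta|\le Cr$ and $|\tanh\kappa z|\le C$. Also $w'=-\kappa\zeta e^{-\zeta}\tanh\kappa z$. Treating $r\ge1$ and $r<1$ separately gives

$$|w(z)-1\{|x|\le L\}|+|w'(z)|\le C\min(r,1/r).$$

The real odd function $U(x)=\{u(x+\mathrm ib)+u(x-\mathrm ib)\}/2$ therefore satisfies

$$|U(x)-x1\{|x|\le L\}|+|U'(x)-1\{|x|\le L\}|\le g_L(x),\tag{A.8}$$

where $g_L(x)=C(1+|x|)e^{-\kappa||x|-L|}$. Both $\sup g_L$ and $\int g_L$ are $O(L)$. Shifting contours gives $\hat U(t)=\cosh(bt)\hat u(t)$.

Define a real even function $k$ by

$$\hat k(t)=\frac1{\hat h(t)\cosh bt}.$$

We use (A.4), the identity $(t^\alpha K_\alpha)'=-t^\alpha K_{1-\alpha}$, and the standard asymptotics of $K_\alpha$. At infinity $K_\alpha(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$. At zero $K_\alpha(t)$ has order $t^{-\alpha}$ for $\alpha>0$ and order $\log(1/t)$ for $\alpha=0$. These show that $\hat k$ is absolutely continuous, that $\hat k$ and $\hat k'$ decay exponentially, and that $\hat k'(t)=O(1+|t|^{\nu-1})$ near zero.

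Hence $k$ is bounded and $\hat k'\in L^1\cap L^q$ for some $q\in(1,2]$. The Riemann–Lebesgue lemma gives $xk(x)\to0$ as $|x|\to\infty$. The Hausdorff–Young inequality gives $xk(x)\in L^{q/(q-1)}$. By Hölder's inequality $k\in L^1$, and $\int k=\hat k(0)=1$.

Take $\varphi=k*U$. This score is odd, and comparison of Fourier transforms shows that $\varphi*h=u$. Thus $N\beta_a(\varphi)\le a$. By (A.8), $\sup|\varphi|\le CL$.

Fix $0<\eta<1/2$. For $|y|\le(1-\eta)L$, (A.8) gives

$$|\varphi'(y)-1|\le\int_{|x|\ge\eta L}|k|+\sup_{|x|\ge\eta L/2}|k(x)|\int g_L+\|k\|_1\sup_{||x|-L|\ge\eta L/2}g_L(x).$$

All three terms tend to zero, so $\varphi(y)=(1+o(1))y$ uniformly on this range. For $|y|\ge(1+\eta)L$,

$$|\varphi(y)|\le\sup|U|\int_{|x|\ge\eta L/2}|k|+\|k\|_1\sup_{|x|\ge(1+\eta/2)L}|U(x)|=o(L).$$

Uniformly in $|m|\le a$, the variable $m+\varepsilon$ falls in this outer range with probability $O(L^{-\nu})$. It falls between the two ranges with probability at most $C\eta L^{-\nu}$, where $C$ does not depend on $\eta$. Moreover $\int_{-L}^Ly^2h(y-m)\,dy\sim G(L)$ uniformly in $|m|\le a$, and $L^{2-\nu}=O(G(L))$. Therefore

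$$S_a(\varphi)\le(1+C\eta+o(1))G(L).$$

Since $L\sim\kappa^{-1}\log\log N$, letting $\eta\to0$ and then $\kappa\uparrow\pi/2$ proves $\limsup V(a,N)/G(L_N)\le1$.

*Lower bound.* It suffices to consider scores with $S_a(\varphi)+N\beta_a(\varphi)\le2G(L_N)$. Because $G(L)\le L^2$, for large $N$ they satisfy $S_a(\varphi)\le2L_N^2$ and $\beta_a(\varphi)\le N^{-1/2}$.

Fix $0<b'<b<1$ and put

$$u(z)=\int\varphi(y)h(y-z)\,dy,\qquad F(z)=\frac{u(z)-z}{(z+2\mathrm i)^3}.$$

By (A.3), $F$ is analytic and bounded by $CL_N$ in $|\operatorname{Im}z|<b$. On $[-a,a]$ it is bounded by $N^{-1/2}$.

The map $\zeta=\tanh\{\pi z/(4b)\}$ takes the strip onto the unit disk and $[-a,a]$ onto a segment $[-r,r]$. Let $\omega(\zeta)$ be the harmonic measure of that segment in the slit disk. The two-constants theorem (Ransford, 1995, Section 4.3) gives

$$|F(z)|\le(N^{-1/2})^{\omega(\zeta)}(CL_N)^{1-\omega(\zeta)}.$$

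The function $\omega$ has a positive minimum on the circle $|\zeta|=(1+r)/2$. By the maximum principle, $\omega(\zeta)\ge c\log(1/|\zeta|)$ between that circle and the unit circle. Since $\log\coth s\ge2e^{-2s}$, there is a fixed $x_0>0$ such that, for real $z=x$ with $x_0\le|x|\le b'L_N$,

$$\omega\ge ce^{-\pi|x|/(2b)}\ge c(\log N)^{-b'/b}.$$

Uniformly on this range,

$$|u(x)-x|\le CL_N^4\exp\{-c(\log N)^{1-b'/b}\}\to0.\tag{A.9}$$

It remains to turn (A.9) into a second moment bound. Fix $K\ge x_0$ and $0<\eta<1$, and let $g(x)=h(x)1\{K\le|x|\le b'L_N\}$. The density $h$ decreases in $|y|$, and $h(sy)\le s^{-\nu-1}h(y)$ for $0<s\le1$. Splitting $\int g(x)h(y-x)\,dx$ according to whether $|y-x|\le\eta|y|$ therefore gives

$$g*h\le C_{\eta,K}\,h,\qquad C_{\eta,K}=(1-\eta)^{-\nu-1}+\eta^{-\nu-1}P(|\varepsilon|\ge K).$$

By (A.9) and Jensen's inequality,

$$(1-o(1))\{G(b'L_N)-G(K)\}\le\int u^2g\le\int\varphi^2\,(g*h)\le C_{\eta,K}\,S_a(\varphi).$$

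Hence $\liminf V(a,N)/G(L_N)\ge(b')^{2-\nu}/C_{\eta,K}$. Let $K\to\infty$, then $\eta\to0$, and finally $b',b\uparrow1$. ∎
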